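\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Optimal Interpolation of Narrowband Graph Signals: When It Is Linear, and Its Limiting Error on Tori and High-Girth Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graph signal whose energy lies in a few narrow frequency bands can be modeled with a dictionary of narrowband spectral kernels, and its missing entries can then be estimated by sparse coding. We study how well any method can do this when the kernels are known, the coefficients are independent and the noise is Gaussian. For Laplace coefficients, on every graph and for every sampling set and noise level, no estimator reduces the error of linear (Wiener) interpolation at any node by more than a fraction $O(\rho^2)$. Here $\rho$ measures the largest share of a node's spectral mass that lies in the bands. We then consider random sampling at a rate proportional to the bandwidth $s$, at fixed noise level, on graphs whose local spectral density is bounded near the bands. As $s\to0$, linear interpolation is optimal for all symmetric coefficient laws that satisfy a Lindeberg condition. On large high-girth regular graphs of degree at least three, and on large tori of dimension at least two (excluding finitely many center frequencies), the optimal error converges to the solution of a scalar equation. For flat bands this shows that random sampling attains the Landau rate in mean square. Finally, for ternary coefficients on high-girth graphs, sparsity starts to help when the fraction of active atoms falls to order $s/\log(1/s)$.
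\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ignals} on networks often have their energy in several narrow bands of the graph spectrum. Kar, Turhan and Vural \cite{KTV} model such signals as combinations of atoms generated by Gaussian spectral kernels, with independent Laplace coefficients. They learn the kernels from one or several graphs and fill in missing entries by $\ell_1$-regularized coding. Their analysis assumes that the errors on observed and unobserved nodes differ by at most an unspecified constant. It therefore leaves open the basic questions about the model. How small can the interpolation error be? How many nodes must be observed? How much does a nonlinear method, such as sparse coding or a neural network, gain from the non-Gaussian coefficients?

We address these questions with the kernels known. Our lower bounds therefore apply to every learning method, whatever amount of independent training data it draws from whatever graphs.

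The first finding is that a narrow band removes the benefit of a sparse prior. With Laplace coefficients, the relative gain of the best estimator over the Wiener interpolator is $O(\rho^2)$, where $\rho$ is the spectral share defined in \eqref{eq:rho} (Theorem~\ref{thm:laplace}). The bound holds at each node of every graph, for every sampling set and noise level, and its exponent is optimal. Theorem~\ref{thm:general} gives an averaged bound for arbitrary symmetric coefficient laws. It requires a bounded local spectral density, a fixed noise level, and random sampling at a rate of the order of the bandwidth $s$.

The second finding is the value of the error in that regime. When the Wiener error covariance is spread over many small entries, the error at the nodes follows a deterministic equation (Theorem~\ref{thm:exact}). We verify this property on high-girth regular graphs and on tori of dimension at least two, outside finitely many center frequencies. There the optimal error converges to the solution of one scalar equation, as the graph grows and then $s\to0$ (Corollary~\ref{cor:limit}). The graph enters that equation only through its spectral density at the center frequencies. For $k$ frequencies in flat bands, it gives error at most $\sigma^2/\delta$ from $(1+\delta)k$ random samples with noise variance $\sigma^2$.

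The third finding is where linearity ends. On high-girth graphs with a fraction $\kappa$ of active ternary coefficients, the linear method remains optimal for $\kappa\ge Cs/\log(1/s)$. The optimal error vanishes for $s^2\le\kappa\ll s/\log(1/s)$ (Theorem~\ref{thm:sparse}).

Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:model} fixes the model, and Section~\ref{sec:theory} states and discusses the results. Section~\ref{sec:conclusion} concludes, and the appendices contain the proofs.

\section{Related Work}
\label{sec:related}

Dictionaries of spectral graph kernels were learned in \cite{Thanou,KTV}. Wiener interpolation of stationary graph signals is developed in \cite{Perraudin}, and spectral estimators shared across graphs in \cite{Routtenberg}. Linear estimation is optimal for Gaussian signals, a fact recently used to bound the performance of spectral graph networks on lattices \cite{Najaf}. Our concern is the non-Gaussian case. For sampling, Puy et al.\ \cite{Puy} recover all $k$-bandlimited signals from $O(k\log k)$ suitably randomized nodes, and \cite{Diffused} gives sufficient conditions for recovering diffused sparse signals. We study mean square error instead of exact recovery. This allows us to reach the exact constant in the analogue of Landau's rate \cite{Landau}.

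That narrowband filtering makes a time series nearly Gaussian goes back to Rosenblatt \cite{Rosenblatt} and Mallows \cite{Mallows}. Those results describe the distribution of the output. They do not give a relative error bound for estimation from a number of samples proportional to the size of the graph. Near-linearity of conditional means is known for typical or random projections \cite{HallLi,Reeves}, whereas our matrices are deterministic. The integration by parts in Appendix~A is in the spirit of the Fisher information bounds of \cite{ABBN,JB}. Lemma~\ref{lem:identity} starts from the single-site conditioning known in statistical physics as Callen's identity \cite{Callen}. Lemma~\ref{lem:scalar} is a uniform form of the low-SNR expansions in \cite{GWSV}.

The scalar equation in Corollary~\ref{cor:limit} is not new as a formula. It is the Marchenko--Pastur equation \cite{MP}, known in communications from \cite{TseHanly} and in Gaussian process regression as an approximate learning curve \cite{Sollich}. Urry and Sollich \cite{Urry} found by the cavity method that this approximation can be inaccurate for low-pass kernels on random graphs. Rigorous versions assume concentration of quadratic forms in the features \cite{BaiZhou,MS}, or correlations that decay as a power of the dimension \cite{Kunisky}. Neither holds on a torus: a quadratic form can detect which half of the torus contains a node, and nearby nodes stay correlated. Our proof adapts the method of random characteristics \cite{vSW} and propagates a fourth moment. Theorem~\ref{thm:sparse} is related to the all-or-nothing phenomenon for Gaussian design matrices \cite{RXZ}.

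\section{Graph Signal Model}
\label{sec:model}

\subsection{Dictionary and Signals}

Let $\mathcal G$ be an undirected weighted graph on $N$ nodes. Its normalized Laplacian $L$ has eigenvalues $\lambda_n$ and orthonormal eigenvectors $u_n$. The local spectral measure $\nu_v$ of node $v$ puts mass $u_n(v)^2$ at $\lambda_n$, so that $h(L)_{vv}=\int h\,d\nu_v$. Real kernels $\hat g_1,\dots,\hat g_J$ define the dictionary and the signal
\[
D=[\,\hat g_1(L)\ \cdots\ \hat g_J(L)\,],\qquad y=Dx .
\]
The columns of $D$ are denoted by $d_k$. The entries of $x\in\R^{JN}$ are i.i.d.\ with mean zero and variance one; their scale is absorbed in the kernels. Thus $y$ has covariance $\Sigma=f(L)$, where $f=\sum_j\hat g_j^2$.

We observe $Y=(y(v)+w(v))_{v\in S}$ on a set $S$ of nodes, where $w\sim\mathcal N(0,\sigma^2I)$ is independent of $x$. Gaussian kernels and Laplace coefficients give the model of \cite{KTV}.

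\subsection{Interpolation Errors}

Let $e_v^{\opt}(S)$ be the smallest mean square error of any estimator of $y(v)$ from $Y$. Let $e_v^{\lin}(S)$ be that of the best linear estimator, the Wiener interpolator. For a diagonal matrix $\Omega\succeq0$, put
\[
R(\Omega)=\Sigma^{1/2}\big(I+\Sigma^{1/2}\Omega\Sigma^{1/2}\big)^{-1}\Sigma^{1/2}.
\]
For $\sigma>0$ we have $e_v^{\lin}(S)=R(\sigma^{-2}I_S)_{vv}$, where $I_S$ is the diagonal indicator matrix of $S$. When $S$ is random, it is independent of $(x,w)$, and $\bar e^{\opt}$ and $\bar e^{\lin}$ denote the errors averaged over $S$ and over the nodes.

\section{Theoretical Analysis}
\label{sec:theory}

\subsection{Laplace Coefficients on Arbitrary Graphs}

With the convention $0/0=0$, define
\begin{equation}\label{eq:rho}
\rho=\max_{j,v}\int\frac{\hat g_j(\lambda)^2}{f(\lambda)+\sigma^2}\,d\nu_v(\lambda),\qquad \bar\rho=\frac{\rho}{1-\rho}.
\end{equation}
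Roughly, $\rho$ is the largest share of a node's spectral mass that falls where a kernel exceeds the noise.

\begin{theorem}\label{thm:laplace}
Let the coefficients be Laplace and let $\rho<1$. For every graph, all kernels, every $\sigma\ge0$, every set $S$ and every node $v$,
\[
e_v^{\opt}(S)\ \ge\ \Big(1-\min\big\{\bar\rho/2,\ 19\bar\rho^{\,2}\big\}\Big)\,e_v^{\lin}(S).
\]
There are examples with arbitrarily small $\rho$ in which $e_v^{\opt}(S)\le(1-c\rho^2)e_v^{\lin}(S)$ at an unobserved node, for an absolute constant $c>0$.
\end{theorem}

Appendix~A contains the proof. The bound is relative, so it remains informative when the error is very small. Suppose that $\nu_v([\mu_j-t,\mu_j+t])\le Bt$ for all $v$, $j$ and $t\ge s$. For the kernels $\hat g_j(\lambda)=a_j\exp(-(\lambda-\mu_j)^2/s^2)$, the integrand in \eqref{eq:rho} is at most $\min\{1,\hat g_j^2/\sigma^2\}$. Integration over its level sets gives
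\[
\rho=O\Big(Bs\sqrt{\log\big(e+\textstyle\max_ja_j^2/\sigma^2\big)}\Big).
\]
The possible gain from nonlinear processing is then of order $s^2$ times the logarithm of the signal-to-noise ratio. For kernels supported in $[\mu_j-s,\mu_j+s]$, we have $\rho\le Bs$ even without noise.

\subsection{General Coefficient Laws}

Exactly sparse coefficients have no density, and the argument for Theorem~\ref{thm:laplace} does not apply to them. We treat them in the regime where the number of samples is at most comparable to the number of in-band frequencies.

\begin{assumption}\label{ass}
There are $B\ge J$, $0<s\le1/(2B)$ and centers $\mu_j$ such that, for all $j$, $\lambda$, $v$ and $t\ge s$,
\[
|\hat g_j(\lambda)|\le\frac{Bs^{-1/2}}{1+(\lambda-\mu_j)^2/s^2},\qquad \nu_v([\mu_j-t,\mu_j+t])\le Bt .
\]
Each node belongs to $S$ independently with probability $p\le Bs$, and $1/B\le\sigma^2\le B$.
\end{assumption}

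The factor $s^{-1/2}$ keeps the signal power of order one. Below, $C$ denotes constants that depend only on $B$, or on the other fixed parameters of a statement. They never depend on $N$ or $s$. A dyadic decomposition gives $\int|\hat g_j|\,d\nu_v\le C\sqrt s$. Since $|h(L)_{uv}|^2\le\int|h|\,d\nu_u\int|h|\,d\nu_v$, it follows that
\begin{equation}\label{eq:basic}
\|\Sigma\|\le C/s,\qquad \Sigma_{vv}\le C,\qquad \|d_k\|^2\le C,\qquad D_{vk}^2\le Cs .
\end{equation}
The observed nodes contribute at most $Cs$ to $\bar e^{\opt}$ and $\bar e^{\lin}$. These averages therefore measure the error on the missing entries.

\begin{theorem}\label{thm:general}
Under Assumption~\ref{ass}, for every symmetric coefficient law,
\[
0\le\bar e^{\lin}-\bar e^{\opt}\le C\inf_{\tau\ge1}\Big\{\tau^4s^2+\E\big[x_1^2\,\one_{|x_1|>\tau}\big]\Big\}.
\]
\end{theorem}

The proof, in Appendix~B, bounds the nonlinear gain of the whole problem by the gains of scalar problems, one for each atom. If the law is allowed to depend on $s$, the gap tends to zero under the Lindeberg condition
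\begin{equation}\label{eq:lindeberg}
\E\big[x_1^2\,\one_{x_1^2>\delta/s}\big]\to0\quad\text{as }s\to0,\text{ for every }\delta>0 .
\end{equation}
Every fixed law satisfies \eqref{eq:lindeberg}. So do Bernoulli--Gaussian and Bernoulli--Laplace laws whose fraction $\kappa$ of nonzero coefficients satisfies $\kappa/s\to\infty$.

\subsection{The Value of the Optimal Error}

For $\epsilon\in[0,\infty)^N$, define
\[
\bar R=R\Big(\diag\frac{p}{\sigma^2+\epsilon_v}\Big),\qquad \Theta=\frac sN\sum_{u,v}\bar R_{uv}^4 .
\]
By \eqref{eq:basic}, $\Theta\le C$. It is small when the squared mass of the rows of $\bar R$ sits mostly on small entries.

\begin{theorem}\label{thm:exact}
Under Assumption~\ref{ass}, for every $\epsilon\in[0,\infty)^N$,
\[
\E\,\frac1N\sum_v\big(e_v^{\lin}(S)-\epsilon_v\big)^2\le C\Big(\Theta+s+\frac1N\sum_v(\bar R_{vv}-\epsilon_v)^2\Big).
\]
\end{theorem}

Appendix~C contains the proof. By Brouwer's theorem, some $\epsilon$ satisfies $\epsilon_v=\bar R_{vv}$ for all $v$. For that choice and a symmetric law, Theorems~\ref{thm:general} and~\ref{thm:exact} determine $\bar e^{\opt}$ up to $C\sqrt{\Theta+s}$ plus the bound in Theorem~\ref{thm:general}. No symmetry of the graph is needed.

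We now evaluate the error on two families of unweighted graphs:
\begin{itemize}
\item[(G1)] $(q+1)$-regular graphs, with $q\ge2$ fixed and girth tending to infinity;
\item[(G2)] the tori $(\mathbb Z/n\mathbb Z)^d$, with $d\ge2$ fixed and $n\to\infty$.
\end{itemize}
Let $\phi$ be the spectral density of the infinite regular tree or of $\mathbb Z^d$, respectively. Fix distinct centers $\mu_j$ with $\phi(\mu_j)>0$. In case (G2), require also that $\mu_j\ne1$ and $\mu_j\notin\frac2d\mathbb Z$. Take
\[
\hat g_j(\lambda)=s^{-1/2}h_j\Big(\frac{\lambda-\mu_j}{s}\Big),\qquad p=\alpha s .
\]
Each profile $h_j(t)$ is either Gaussian, $a_je^{-t^2/b_j^2}$, or flat, $a_j\one_{|t|\le b_j}$. The parameters $a_j,b_j,\alpha,\sigma>0$ are fixed. In the \emph{narrowband limit}, the graph grows first and then $s\to0$. That is, $X\to X^*$ means $\lim_{s\to0}\limsup_{N\to\infty}|X-X^*|=0$.

\begin{corollary}\label{cor:limit}
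On (G1) and (G2), let the coefficient law be symmetric, depend only on $s$, and satisfy \eqref{eq:lindeberg}. In the narrowband limit, both $\bar e^{\opt}$ and $\bar e^{\lin}$ converge to the unique positive solution $\epsilon^*$ of
\begin{equation}\label{eq:scalar}
\epsilon=\sum_{j=1}^J\phi(\mu_j)\int_\R\frac{h_j(t)^2}{1+\alpha h_j(t)^2/(\sigma^2+\epsilon)}\,dt .
\end{equation}
\end{corollary}

The proof is in Appendix~D. Two graphs from these families with the same spectral density at the centers have the same limiting error, however different their geometry. The same holds for two admissible coefficient laws.

\textbf{Remark 1 (the Landau rate).} Take flat profiles with $a_j=1$, and put $\beta=2\sum_jb_j\phi(\mu_j)$. The signal power tends to $\beta$. There are about $k=\beta sN$ frequencies in the bands and about $\alpha sN$ samples. Equation \eqref{eq:scalar} becomes $\epsilon(\sigma^2+\epsilon+\alpha)=\beta(\sigma^2+\epsilon)$. Hence
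\[
\epsilon^*>\beta-\alpha,\qquad \epsilon^*\le\frac{\sigma^2\beta}{\alpha-\beta}\ \text{ if }\alpha>\beta,\qquad \lim_{\sigma\to0}\epsilon^*=\max\{\beta-\alpha,0\}.
\]
In the narrowband limit, $(1+\delta)k$ uniformly random samples therefore give error at most $\sigma^2/\delta$. With $(1-\delta)k$ such samples, every estimator misses at least a fraction $\delta$ of the signal power.

\subsection{When Sparsity Helps}

Some restriction on sparsity is necessary. The next result locates the change of behavior up to a constant factor.

\begin{theorem}\label{thm:sparse}
Consider (G1) in the narrowband limit. Let each coefficient equal $\pm\kappa^{-1/2}$ with probability $\kappa/2$ each and $0$ otherwise, where $\kappa=\kappa(s)\to0$. Put $P_j=\phi(\mu_j)\int h_j^2$.
\begin{itemize}
\item[(a)] If $\liminf\kappa\log(1/\kappa)/s>\alpha\max_jP_j/(2\sigma^2)$, then $\bar e^{\opt}\to\epsilon^*$.
\item[(b)] If $\kappa\ge s^2$ and $\kappa\log(1/\kappa)/s\to0$, then $\bar e^{\opt}\to0$.
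\end{itemize}
In both cases $\bar e^{\lin}\to\epsilon^*>0$.
\end{theorem}

Appendix~E contains the proof. Part (a) reaches beyond \eqref{eq:lindeberg}. It includes cases where the active atoms are a vanishing fraction of the samples and yet no method improves on the Wiener interpolator.

\section{Conclusion}
\label{sec:conclusion}

Under the conditions above, narrow bands make linear interpolation optimal to leading order unless the coefficients are very sparse. What must be learned for interpolation is then the power spectrum $f$, and not the individual kernels. On high-girth graphs and tori, equation \eqref{eq:scalar} gives the resulting error and the number of nodes to observe.

Several questions remain. We have not found the exact constant separating the two cases of Theorem~\ref{thm:sparse}, or the limiting error on graphs where $\Theta$ stays bounded away from zero. We have not analyzed the cost of learning $f$. Finally, dependence between different signals, which the algorithm of \cite{KTV} also exploits, lies outside the model studied here.

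\appendices

\section*{Appendix A: Proof of Theorem~\ref{thm:laplace}}

\begin{proof}
\emph{Reduction.} Write $w=\sigma z$ with $z$ standard Gaussian, and let $\xi=(x,z)$. Call the indices of $x$ the Laplace indices, and denote their set by $\mathcal L$. Then $Y=A\xi$, where $A$ consists of the rows of $[D\ \ \sigma I]$ indexed by $S$.

Let $\Pi$ be the orthogonal projector onto the row space of $A$. This space is contained in the row space of $[D\ \ \sigma I]$. For $m\in\mathcal L$ we therefore have
\[
\Pi_{mm}\le d_m^T(\Sigma+\sigma^2I)^{+}d_m\le\rho .
\]
Write $y(v)=\langle b,\xi\rangle$ and $c=(I-\Pi)b\in\ker A$. The Wiener error is $U=\langle c,\xi\rangle$, so
\[
e_v^{\lin}=\|c\|^2,\qquad e_v^{\lin}-e_v^{\opt}=\E\big(\E[U\mid Y]\big)^2 .
\]
Write $V\equiv V'$ if $\E[V-V'\mid Y]=0$. By Jensen's inequality, it suffices to find $V\equiv U$ with a small second moment.

\emph{Integration by parts.} Let $r_k$ be minus the logarithmic derivative of the density of $\xi_k$. Thus $r_k=\sqrt2\operatorname{sign}\xi_k$ for $k\in\mathcal L$, and $r_k=\xi_k$ otherwise. Put $\partial_k^*\Phi=r_k\Phi-\partial_k\Phi$.

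Let $\Phi$ be locally Lipschitz, with $\Phi$ and its gradient of polynomial growth, and let $u\in\ker A$. The product of $\sum_ku_k\partial_k^*\Phi$ with the density of $\xi$ is the derivative, in direction $-u$, of $\Phi$ times that density. Since $Y$ is constant on lines parallel to $u$, integration along those lines gives
\begin{equation}\label{eq:ibp}
\sum_ku_k\,\partial_k^*\Phi\equiv0 .
\end{equation}
For $m\in\mathcal L$, take $u$ to be the $m$-th column of $I-\Pi$ divided by $1-\Pi_{mm}$. With $\pi_{ma}=\Pi_{ma}/(1-\Pi_{mm})$, this yields
\begin{equation}\label{eq:move}
\partial_m^*\Phi\equiv\sum_{a\ne m}\pi_{ma}\,\partial_a^*\Phi,\qquad \sum_{a\ne m}\pi_{ma}^2=\frac{\Pi_{mm}}{1-\Pi_{mm}}\le\bar\rho .
\end{equation}

Let $\chi_k=\partial_k^*\xi_k=r_k\xi_k-1$. It is even and centered, with variance $1$ for $k\in\mathcal L$ and $2$ otherwise. Also $\E r_k^2\le2$. For $m\in\mathcal L$, direct calculation gives
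\[
\xi_m-r_m=\tfrac12\partial_m^*\chi_m,\qquad \E(\xi_m-r_m)^2=1 .
\]

\emph{First-order bound.} Apply \eqref{eq:ibp} with $u=c$ and $\Phi=1$, and then apply \eqref{eq:move}:
\begin{equation}\label{eq:first}
U\equiv\sum_{m\in\mathcal L}c_m(\xi_m-r_m)\equiv\frac12\sum_{m\in\mathcal L}\sum_{a\ne m}c_m\pi_{ma}\,\chi_mr_a .
\end{equation}
The products $\chi_mr_a$ are orthogonal, by independence and parity. The last expression therefore has second moment at most $\bar\rho\|c\|^2/2$.

\emph{Second-order bound.} For $a\ne m$,
\[
\chi_mr_a=\partial_m^*(\xi_m\xi_a)-\tfrac12\one_{a\in\mathcal L}\,\partial_a^*(\chi_a\chi_m).
\]
Applying \eqref{eq:move} to both terms turns \eqref{eq:first} into $U\equiv\frac12(T_1+T_2)-\frac14(T_3+T_4)$, where
\begin{align*}
T_1&=\sum c_m\pi_{ma}\pi_{mk}\,\xi_m\xi_ar_k,&T_2&=\sum c_m\pi_{ma}^2\,\xi_m\chi_a,\\
T_3&=\sum c_m\pi_{ma}\pi_{ak}\,\chi_m\chi_ar_k,&T_4&=2\sum c_m\pi_{ma}\pi_{am}\,\chi_a(\xi_m-r_m).
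\end{align*}
The sums run over distinct indices, with $m\in\mathcal L$ throughout and $a\in\mathcal L$ in $T_3$ and $T_4$.

Every factor is centered, so terms with different index sets are orthogonal. At most six terms of $T_1$ or $T_3$, and at most two terms of $T_2$ or $T_4$, share an index set. By \eqref{eq:move}, the second moments of $T_1,T_2,T_3,T_4$ are thus at most $12$, $4$, $12$ and $8$ times $\bar\rho^{\,2}\|c\|^2$. The bound follows because
\[
\big(\tfrac12(\sqrt{12}+2)+\tfrac14(\sqrt{12}+\sqrt8)\big)^2<19 .
\]

\emph{Sharpness.} On the complete graph, take one kernel that equals $\sqrt N$ at frequency zero and vanishes at the other eigenvalue. Then $y(v)=X:=N^{-1/2}\sum_kx_k$ at every node, and $\rho=1/(N+1)$ for $\sigma=1$. Observe a single node, so that $Y=X+w$ and $U=(X-w)/2$.

The fourth cumulant of $X$ is $3/N$, and $\E UY=0$. Hence $\E UY^3=3/(2N)$. By Cauchy--Schwarz, the gain is at least $(3/2N)^2/\E Y^6$. Since $\E Y^6$ is bounded and $e_v^{\lin}=1/2$, the claim follows.
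\end{proof}

\section*{Appendix B: Proof of Theorem~\ref{thm:general}}

In this appendix and in Appendices E--H, $A$ consists of the rows of $D/\sigma$ indexed by $S$, and we rescale the observation to $Y=Ax+z$ with $z$ standard Gaussian. Let $A_k$ be the columns of $A$, and put $\gamma_k=\|A_k\|^2$.

For a scalar $X$ of mean zero and variance one, let $\Delta(\gamma)$ be the difference between the linear and the optimal mean square error of estimating $X$ from $\sqrt\gamma X+\mathcal N(0,1)$. We use three lemmas, proved in Appendices F--H.

\begin{lemma}\label{lem:identity}
Let $A$ be any fixed matrix, and let $\hat x$ and $\hat x^{\lin}$ be the optimal and the best linear estimates of $x$. Put
\[
u_k=\gamma_kx_k+\langle A_k,z\rangle,\qquad \zeta_k=(1+\gamma_k)\,\E[x_k\mid u_k]-u_k .
\]
Then
\[
\hat x-\hat x^{\lin}=(I+A^TA)^{-1}\,\E[\zeta\mid Y],\qquad \E\zeta_k^2=(1+\gamma_k)^2\Delta(\gamma_k).
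\]
\end{lemma}

\begin{lemma}\label{lem:reveal}
Fix $S$, a set $G$ of atoms and $\varsigma\in(0,1]$. Let $E_G$ be the total Wiener error for $y$ when the coefficients outside $G$ are known and those in $G$ are uncorrelated and centered, with variance $\varsigma$. Then
\[
\sum_ve_v^{\lin}(S)\le E_G+(1-\varsigma)\tr\Sigma+2\sum_{k\notin G}\big(\|d_k\|^2+\|\Sigma\|\gamma_k\big).
\]
\end{lemma}

\begin{lemma}\label{lem:scalar}
If $X$ is symmetric, $|X|\le\tau$ and $\tau^2\gamma\le1$, then $\Delta(\gamma)\le C\tau^4\gamma^3$ for an absolute constant $C$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix $\tau\ge1$ and put $\eta=\E[x_1^2\one_{|x_1|>\tau}]$. We may assume $\eta<1/2$, since $\bar e^{\lin}\le C$.

By \eqref{eq:basic}, $\gamma_k=\sigma^{-2}\sum_v\one_{v\in S}D_{vk}^2$ is a sum of independent terms in $[0,Cs]$, and its mean is at most $Cs$. Hence
\begin{equation}\label{eq:gammamom}
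\E\gamma_k^i\le Cs^i,\qquad i=1,2,3 .
\end{equation}

Let $G=\{k:\gamma_k\le\tau^{-2},\ |x_k|\le\tau\}$. Reveal $G$ and all coefficients outside $G$ to the estimator, which can only lower the optimal error. Given $S$ and this information, the remaining coefficients are i.i.d., symmetric and bounded by $\tau$. Their variance $\varsigma$ lies in $[1-\eta,1]$.

Apply Lemmas~\ref{lem:identity} and~\ref{lem:scalar} to the coefficients $x_k/\sqrt\varsigma$, $k\in G$, and the columns $\sqrt\varsigma A_k$. Since $\|D\|^2=\|\Sigma\|\le C/s$, the total optimal error for $y$ in the reduced problem is at least
\[
E_G-\frac Cs\sum_k\tau^4\gamma_k^3 .
\]
Together with Lemma~\ref{lem:reveal}, this gives
\[
\bar e^{\lin}-\bar e^{\opt}\le C\eta+\frac CN\sum_k\E\Big[\frac{\tau^4\gamma_k^3}{s}+\Big(1+\frac{\gamma_k}s\Big)\one_{k\notin G}\Big].
\]
Now $\one_{k\notin G}\le\tau^4\gamma_k^2+\one_{|x_k|>\tau}$. The last event is independent of $S$ and has probability at most $\eta$. By \eqref{eq:gammamom}, the right-hand side is at most $C(\eta+\tau^4s^2)$.
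\end{proof}

\section*{Appendix C: Proof of Theorem~\ref{thm:exact}}

\begin{proof}
We replace the deterministic precision $\bar\Omega=\diag(p/(\sigma^2+\epsilon_v))$ gradually by random samples.

Give each node an independent exponential clock of rate $\bar p=-\log(1-p)\in[p,p+p^2]$. Let $S_t$ be the set of nodes whose clock has rung by time $t$. For $0\le t\le1$, put
\[
R=R_t=R\big((1-t)\bar\Omega+\sigma^{-2}I_{S_t}\big),\qquad \eta_v=R_{vv}-\epsilon_v .
\]
Then $R_0=\bar R$, and $R_1$ has the law of the Wiener error covariance. Since $0\preceq R\preceq\Sigma$, \eqref{eq:basic} gives
\begin{equation}\label{eq:rows}
\|R\|\le C/s,\qquad |R_{uv}|\le C,\qquad \sum_vR_{uv}^2\le\|R\|R_{uu}\le C/s .
\end{equation}
We will control the two quantities
\[
a(t)=\frac sN\,\E\sum_{u,v}R_{uv}^4,\qquad b(t)=\frac1N\,\E\sum_v\eta_v^2 .
\]

\emph{The drift.} Between rings, $dR/dt=R\bar\Omega R$. When the clock of $w$ rings, the Sherman--Morrison formula shows that $R$ decreases by the matrix
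\[
\Gamma^w_{uv}=\frac{R_{uw}R_{wv}}{\sigma^2+R_{ww}} .
\]
The combined drift of $R$ is therefore $F=R\diag(\vartheta)R$, where
\[
\vartheta_w=\frac p{\sigma^2+\epsilon_w}-\frac{\bar p\,\one_{w\notin S_t}}{\sigma^2+R_{ww}} .
\]
We have both $|\vartheta_w|\le Cs$ and $|\vartheta_w|\le Cs(|\eta_w|+\one_{w\in S_t}+s)$. Thus
\[
\E\sum_w\vartheta_w^2\le CNs^2(b+s).
\]

Put $Z_u=\sum_wR_{uw}^2\vartheta_w^2$. By \eqref{eq:rows} and Cauchy--Schwarz,
\[
Z_u\le Cs,\qquad F_{uv}^2\le\frac{CZ_u}s,\qquad \sum_vF_{uv}^2\le\frac{CZ_u}{s^2},\qquad \sum_uZ_u\le\frac Cs\sum_w\vartheta_w^2 .
\]
The first three bounds give $\sum_vF_{uv}^4\le CZ_u/s^2$. Consequently,
\begin{equation}\label{eq:drift}
\frac sN\,\E\sum_{u,v}F_{uv}^4+\frac1N\,\E\sum_uF_{uu}^2\le C(b+s).
\end{equation}

\emph{The jumps.} For real $X$ and $\Gamma$,
\[
(X-\Gamma)^4-X^4+4X^3\Gamma\le8X^2\Gamma^2+3\Gamma^4 .
\]
Let $M$ be the symmetric matrix with entries $R_{uv}^2$. Its row sums, and hence its norm, are at most $C/s$. Therefore
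\begin{align*}
\sum_{u,v,w}R_{uv}^2(\Gamma^w_{uv})^2&\le C\tr M^3\le C\|M\|\,\|M\|_F^2\le\frac Cs\sum_{u,v}R_{uv}^4,\\
\sum_{u,v,w}(\Gamma^w_{uv})^4&\le C\sum_w\Big(\sum_uR_{uw}^4\Big)^2\le\frac Cs\sum_{u,v}R_{uv}^4 .
\end{align*}
Each clock rings at rate $\bar p\le Cs$. Dynkin's formula, the inequality $4X^3F_{uv}\le3X^4+F_{uv}^4$ and \eqref{eq:drift} now give
\[
a'\le\frac{4s}N\,\E\sum_{u,v}R_{uv}^3F_{uv}+Ca\le C(a+b+s).
\]
In the same way,
\[
b'\le\frac2N\,\E\sum_u\eta_uF_{uu}+\frac{\bar p}N\,\E\sum_{u,w}(\Gamma^w_{uu})^2\le C(a+b+s).
\]
Gronwall's inequality yields $b(1)\le C(a(0)+b(0)+s)$, which is the theorem.
\end{proof}

\section*{Appendix D: Proof of Corollary~\ref{cor:limit}}

\begin{proof}
The right-hand side of \eqref{eq:scalar} is concave and bounded in $\epsilon\ge0$, and it is positive at zero. So $\epsilon^*$ exists and is unique.

\emph{Passing to the infinite graph.} Let $L_\infty$ be the Laplacian of the tree or lattice, with root $o$, and let $\delta_v$ be the indicator of node $v$. For a polynomial $Q$, the vector $Q(L)\delta_v$ eventually equals $Q(L_\infty)\delta_o$ up to relabeling, for all $v$. Hence $\nu_v\to\phi\,d\lambda$ weakly, uniformly in $v$.

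If $h$ is bounded and continuous outside a finite set, then $\|(h-Q)(L)\delta_v\|_2^2\to\int(h-Q)^2\phi$. A suitable $Q$ makes this limit arbitrarily small. It follows that, uniformly in $v$,
\begin{equation}\label{eq:local}
h(L)_{vv}\to\int h\phi,\qquad \|h(L)\delta_v\|_r\to\|h(L_\infty)\delta_o\|_r\quad(r\ge2).
\end{equation}
The density $\phi$ is continuous near each center. In case (G2) this holds because the critical values of $\lambda(\theta)=1-\frac1d\sum_i\cos\theta^{(i)}$ lie in $\frac2d\mathbb Z$. Thus Assumption~\ref{ass} holds for small $s$ and $N\ge N_0(s)$, with $B$ independent of $s$.

Theorem~\ref{thm:general} with $\tau^2=\delta/s$, followed by $\delta\to0$, shows that $\bar e^{\lin}-\bar e^{\opt}\to0$.

Next, apply Theorem~\ref{thm:exact} with $\epsilon_v=\epsilon^*$ for all $v$. Then $\bar R=\bar f(L)$, where
\[
\bar f=\frac{f}{1+pf/(\sigma^2+\epsilon^*)}\in[0,f].
\]
The substitution $\lambda=\mu_j+st$ near each center gives $\int\bar f\phi\to\epsilon^*$. So $\bar R_{vv}\to\epsilon^*$ uniformly in $v$, and it remains to show that $\Theta\to0$.

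\emph{Trees.} We use the spherical function expansion \cite{FTN}. If $v$ is at distance $n$ from $o$, then $h(L_\infty)_{ov}=\int h(\lambda)\psi_\lambda(n)\phi(\lambda)\,d\lambda$, where $|\psi_\lambda(n)|\le(1+n)q^{-n/2}$ on the spectrum. There are $(q+1)q^{n-1}$ nodes at distance $n\ge1$. Hence
\begin{equation}\label{eq:tree}
\|h(L_\infty)\delta_o\|_r\le C_r\int|h|\phi\qquad(r>2).
\end{equation}
Taking $h=\bar f$ and $r=4$ gives $\limsup_N\Theta\le Cs$.

\emph{Lattices.} Put $H(\theta)=f(\lambda(\theta))$, and let $d\theta$ be normalized Haar measure on the frequency torus. By Parseval's identity and $0\le\bar f\le f$,
\[
\limsup_N\Theta\le\iiint H(\theta_1)H(\theta_2)H(\theta_3)\;sH(\theta_1-\theta_2+\theta_3)\,d\theta_1d\theta_2d\theta_3 .
\]
The set $\mathcal F=\lambda^{-1}\{\mu_1,\dots,\mu_J\}$ is a compact real-analytic hypersurface. As $s\to0$, the coarea formula shows that $H\,d\theta$ converges weakly to a finite measure $m$ on $\mathcal F$, absolutely continuous with respect to surface measure. The function $sH$ is bounded, and it tends to zero uniformly outside every neighborhood of $\mathcal F$. The upper limit of the triple integral is therefore at most
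\[
C\,m^{\otimes3}\{\theta_1-\theta_2+\theta_3\in\mathcal F\}.
\]

Suppose this measure were positive. By analyticity, $\lambda(\theta_1-\theta_2+\theta_3)$ would equal one of the centers identically on a product of three connected pieces of $\mathcal F$. The nonzero vector $\nabla\lambda(\theta_1-\theta_2+\theta_3)$ would then be normal to $\mathcal F$ at both $\theta_1$ and $\theta_2$. Fixing $\theta_2$ shows that the first piece has a constant normal, so it lies in a hyperplane. By analyticity again, $\sum_i\cos\theta^{(i)}$ would be constant on that whole hyperplane in $\R^d$.

If one coordinate is constant on the hyperplane, the others are free, and this is impossible for $d\ge2$. Otherwise each cosine has mean zero on the hyperplane. The constant is then zero and the corresponding center equals $1$, which we excluded. Hence $\Theta\to0$.
\end{proof}

\section*{Appendix E: Proof of Theorem~\ref{thm:sparse}}

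\begin{proof}
The Wiener error does not depend on the coefficient law, so $\bar e^{\lin}\to\epsilon^*$. Throughout, $N$ is large in terms of $s$.

Fix $r>2$. By \eqref{eq:local} and \eqref{eq:tree}, all rows and columns of $D$ have $\ell^r$ norm at most $C\sqrt s$. All rows of $D^TD$, whose blocks are $(\hat g_i\hat g_j)(L)$, have $\ell^r$ norm at most $C$.

\emph{Part (a): selecting the atoms.} Put $\Gamma=A^TA$ and $t_{kl}=\sum_vD_{vk}^2D_{vl}^2$. Rosenthal's inequality \cite{Rosenthal} bounds the third absolute moment of a centered independent sum by a constant times the sum of the third absolute moments plus the variance to the power $3/2$. It gives
\[
\E|\Gamma_{kl}|^3\le C\Big(p^3|(D^TD)_{kl}|^3+(p\,t_{kl})^{3/2}+p\sum_v|D_{vk}D_{vl}|^3\Big).
\]
The matrix $(D_{vl}^2)$ has rows and columns of $\ell^{6/5}$ norm at most $Cs$. By Young's inequality for kernels, it maps $\ell^{6/5}$ to $\ell^{3/2}$ with norm at most $Cs$. Thus $\sum_lt_{kl}^{3/2}\le Cs^3$, and summing over $l$ gives
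\[
\E\sum_l|\Gamma_{kl}|^3\le Cs^3 .
\]
If atom $k$ comes from kernel $j$, then $\E\gamma_k/s\to\alpha P_j/\sigma^2$. Also $\operatorname{Var}\gamma_k\le Cp\|d_k\|_4^4\le Cs^3$.

Fix a small $\delta>0$ and a large $M$. Let $G$ be the set of atoms for which
\[
\gamma_k\in\big[(1-\delta)\alpha sP_j/\sigma^2,\ (1+\delta)\alpha sP_j/\sigma^2\big]\quad\text{and}\quad\sum_l|\Gamma_{kl}|^3\le Ms^3 .
\]
Then $\Pr(k\notin G)\le C/M+o(1)$. Reveal the coefficients outside $G$. By Lemma~\ref{lem:reveal} with $\varsigma=1$, Cauchy--Schwarz and \eqref{eq:gammamom}, this lowers the average Wiener error by at most $C/\sqrt M+o(1)$.

\emph{Part (a): the scalar gap.} For $k\in G$ and $\delta$ small enough, the hypothesis gives $\theta:=\gamma_k/\kappa\le(2-\delta')\log(1/\kappa)$ for some fixed $\delta'>0$. We have
\[
\Delta(\gamma_k)\le\E\big[x_k\,\E[x_k\mid u_k]\big]\le\E\big[\Pr(x_k\ne0\mid u_k)\ \big|\ x_k\ne0\big].
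\]
By Bayes' formula, the last expression is at most $\E\min\{1,2\kappa e^{\theta/2+\sqrt\theta|Z|}\}$, where $Z$ is standard Gaussian. This tends to zero uniformly. Hence $\Delta(\gamma_k)\le\Delta_*$ for all $k\in G$, with $\Delta_*=\Delta_*(s)\to0$ and $\Delta_*\le1$.

\emph{Part (a): the vector gap.} Fix $S$, and let the subscript $G$ select columns. By Lemma~\ref{lem:identity} and Jensen's inequality, the total gain in the reduced problem is at most $\E\|T\zeta\|^2$, where
\[
T=D_G(I+A_G^TA_G)^{-1},\qquad \|T\|_F^2\le CN,\qquad \|T\|^2\le C/s .
\]
The variable $\zeta_k$ is an odd function of $(x_k,Z_k)$, where $Z_k=\langle A_k,z\rangle/\sqrt{\gamma_k}$. So $\E[\zeta_k\mid z]$ is an odd function of $Z_k$. Write
\[
\zeta_k=\zeta_k'+\beta_kZ_k+\zeta_k'',
\]
where $\zeta_k'=\zeta_k-\E[\zeta_k\mid z]$, and $\zeta_k''$ collects the Hermite terms in $Z_k$ of degree at least three. We bound the three parts separately.

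First, the $\zeta_k'$ are conditionally independent and centered given $z$. Hence $\E\|T\zeta'\|^2\le CN\Delta_*$.

Second, $\E\zeta_ku_k=0$ and $\E\zeta_kx_k=(1+\gamma_k)\Delta(\gamma_k)$. Since $u_k=\gamma_kx_k+\sqrt{\gamma_k}Z_k$, this gives $\beta_k=-\sqrt{\gamma_k}(1+\gamma_k)\Delta(\gamma_k)$. The linear terms therefore contribute at most $\|T\|^2\sum_k\beta_k^2\le CN\Delta_*^2$.

Third, the correlation of $Z_k$ and $Z_l$ is $\Gamma_{kl}/\sqrt{\gamma_k\gamma_l}$. The Hermite expansion gives $|\E\zeta_k''\zeta_l''|\le C\Delta_*|\Gamma_{kl}|^3/s^3$. The covariance matrix of $\zeta''$ thus has absolute row sums at most $CM\Delta_*$, and $\E\|T\zeta''\|^2\le CNM\Delta_*$.

Altogether, $\bar e^{\lin}-\bar e^{\opt}\le C/\sqrt M+CM\Delta_*+o(1)$. Let $s\to0$ and then $M\to\infty$.

\emph{Part (b).} Let $Y_v=y(v)+w(v)$. Let $I_v$ be the mutual information between $y(v)$ and $Y_v$, given the set $S\setminus\{v\}$ and the observations on it. The observations are independent given $x$, so the chain rule gives
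\[
p\sum_vI_v\le I(x;Y\mid S)\le H(x)\le CN\kappa\log(1/\kappa).
\]
Let $y'(v)$ be a conditionally independent copy of $y(v)$ given the observations on $S\setminus\{v\}$, and put $V=y(v)-y'(v)$.

For a random density $g$, relative entropy dominates squared Hellinger distance, so
\[
\E\,\mathrm{KL}(g\,\|\,\E g)\ge\E\int\big(\sqrt g-\sqrt{\E g}\big)^2\ge\int\operatorname{Var}\sqrt g .
\]
Applying this conditionally to the Gaussian density of $Y_v$ given $y(v)$ yields $I_v\ge\E[1-e^{-V^2/8\sigma^2}]$. Moreover,
\[
V^2\le C(1+V^2)\sqrt{1-e^{-V^2/8\sigma^2}},\qquad \E y(v)^4\le3\Sigma_{vv}^2+\kappa^{-1}\sum_kD_{vk}^4\le C,
\]
where the last step uses $\kappa\ge s^2$. Cauchy--Schwarz gives $\E e_v^{\opt}(S)\le\frac12\E V^2\le C\sqrt{I_v}$. Averaging over $v$, we obtain $\bar e^{\opt}\le C\sqrt{\kappa\log(1/\kappa)/p}\to0$.
\end{proof}

\section*{Appendix F: Proof of Lemma~\ref{lem:identity}}

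\begin{proof}
Given $Y$ and all coefficients other than $x_k$, the statistic
\[
u_k=\langle A_k,Y-Ax\rangle+\gamma_kx_k
\]
is known and is sufficient for $x_k$. Hence $\hat x_k=\E[\,\E[x_k\mid u_k]\mid Y\,]$. By the definition of $\zeta_k$,
\[
(1+\gamma_k)\hat x_k=\langle A_k,Y-A\hat x\rangle+\gamma_k\hat x_k+\E[\zeta_k\mid Y].
\]
This says that $(I+A^TA)\hat x=A^TY+\E[\zeta\mid Y]$. The first identity follows because $(I+A^TA)\hat x^{\lin}=A^TY$.

The best linear estimate of $x_k$ from $u_k$ is $u_k/(1+\gamma_k)$. Its mean square distance from $\E[x_k\mid u_k]$ is $\Delta(\gamma_k)$, which gives the second identity.
\end{proof}

\section*{Appendix G: Proof of Lemma~\ref{lem:reveal}}

\begin{proof}
The Wiener matrix of the reduced problem is $W=\varsigma D_G(I+\varsigma A_G^TA_G)^{-1}A_G^T$. It satisfies $\|W\|^2\le\|\Sigma\|$ and
\[
E_G=\varsigma\|D_G-WA_G\|_F^2+\|W\|_F^2\le\varsigma\tr\Sigma .
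\]
Using $W$ in the original problem gives
\[
\sum_ve_v^{\lin}(S)\le\|D-WA\|_F^2+\|W\|_F^2\le\frac{E_G}\varsigma+\sum_{k\notin G}\|d_k-WA_k\|^2 .
\]
Finally, $E_G/\varsigma\le E_G+(1-\varsigma)\tr\Sigma$ and $\|d_k-WA_k\|^2\le2\|d_k\|^2+2\|\Sigma\|\gamma_k$.
\end{proof}

\section*{Appendix H: Proof of Lemma~\ref{lem:scalar}}

\begin{proof}
Put
\[
\ell(u)=\E\,e^{\sqrt\gamma Xu-\gamma X^2/2},\qquad n(u)=\E\big[Xe^{\sqrt\gamma Xu-\gamma X^2/2}\big].
\]
The observation has density $\ell$ relative to the standard Gaussian measure, and the optimal estimate is $n/\ell$. Since $\tau\ge1$, we have $\gamma\le1$, and Jensen's inequality gives $\ell\ge e^{-1/2}$.

The gap $\Delta(\gamma)$ is the squared distance from $n/\ell$ to the linear functions of the observation. Comparing with $\sqrt\gamma\,u$, and taking norms in Gaussian $L^2$, we get
\[
\Delta(\gamma)\le e^{1/2}\,\|n-\sqrt\gamma\,u\ell\|^2 .
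\]
Let $m_k=\E X^k$. Then $m_1=m_3=0$, $m_2=1$, and $|m_k|\le\tau^{k-2}$ for $k\ge2$. In terms of the Hermite polynomials $H_k$,
\[
n-\sqrt\gamma\,u\ell=\sum_{k\ge3}\frac{m_{k+1}\gamma^{k/2}}{k!}H_k-\sqrt\gamma\sum_{k\ge2}\frac{m_k\gamma^{k/2}}{k!}\,uH_k .
\]
We have $\|H_k\|^2=k!$ and $\|uH_k\|^2=(2k+1)k!$. The triangle inequality and $\tau^2\gamma\le1$ therefore bound the norm by $C\tau^2\gamma^{3/2}$.
\end{proof}

\end{document}
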